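\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Z}{\mathsf{Z}_\kappa}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\op}{o_{\Pr}}
\newcommand{\Op}{O_{\Pr}}

\title{A Short Proof of Bootstrap Consistency for the\\ One-Dimensional Optimal Transport Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ponnoprat, Okano and Imaizumi that validates their uniform confidence band for the optimal transport (OT) map on the real line. The kernel estimator of the map and its bootstrap version satisfy the same equation, written in terms of uniform random variables. Solving it once shows that both studentized errors equal a weighted two-sample Kolmogorov--Smirnov statistic up to a negligible term. For the bootstrap, that statistic is independent of the data, which gives the conditional limit. The only results we quote are Donsker's theorem for uniform samples and Chernoff's bound. The proof covers every smoothness index $\beta>0$. The original statement also admits $\beta=0$, and we show that it is false there.
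\end{abstract}

\section{Introduction}

Let $P$ and $Q$ be probability measures on $\R$ with continuous distribution functions $F_P$ and $F_Q$. The Monge problem
\[
 \min_{T:\,P\circ T^{-1}=Q}\int_\R |x-T(x)|^p\,dP(x),\qquad p\ge1,
\]
is solved by the monotone map $T_0=F_Q^{-1}\circ F_P$. We are concerned with confidence bands that cover $T_0$ simultaneously on an interval, given a sample from each measure.

Ponnoprat, Okano and Imaizumi \cite{POI} built such a band from a kernel estimator of $T_0$, a plug-in standard deviation and a smoothed bootstrap. Their main result \cite[Theorem 3]{POI} states that the supremum of the studentized error and its bootstrap version have the same limit law. The proof has seven steps and several supporting lemmas. It relies on strong approximation, two limit theorems for kernel estimators, the functional delta method and its bootstrap form, and Gaussian anti-concentration.

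In this paper we prove the theorem without those tools. The contributions are the following.
\begin{itemize}
\item We derive the theorem and the validity of the band from Donsker's theorem and Chernoff's bound. The facts needed about kernel estimators are proved in full. No hypothesis is added, apart from excluding $\beta=0$.
\item We show by a counterexample that $\beta=0$ has to be excluded.
\end{itemize}

The technical point is to solve for the error on the probability scale, and to condition on the data only after taking the supremum. One calculation then serves for both the estimator and the bootstrap, and no conditional weak convergence of processes is needed.

\subsection{Related Studies}

The closest work is \cite{POI}. The surveys \cite{BMW,BGLR} refer to it for this result, and we know of no other proof. General theorems on resampling from a fitted law, such as those of \cite{LH}, address the bootstrap empirical process. Using them would still leave the delta method and the kernel theorems in place. Table~\ref{tab} lists the inputs of the original proof and their replacements.

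\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.5\textwidth}p{0.41\textwidth}}
\hline
Used in \cite{POI} & Used here\\
\hline
Strong approximation \cite{KMT} and conditional convergence in bounded Lipschitz metrics & Independence and Markov's inequality\\[2pt]
Hadamard differentiability, the delta method and the bootstrap delta method & Equicontinuity and $G(S)-G(T)=\int_T^S g$\\[2pt]
Uniform central limit theorem for kernel estimators \cite{GN} & Equicontinuity and Taylor's formula\\[2pt]
Uniform consistency of kernel densities \cite{BR} & Chernoff's bound on equiprobable cells\\[2pt]
Gaussian anti-concentration \cite{CCK} & Monotonicity in one normal variable\\
\hline
\end{tabular}
\caption{Inputs of the two proofs.}\label{tab}
\end{table}

The individual ideas are classical. The map $T_0$ is the quantile-quantile curve, whose empirical version was studied by Doksum \cite{Dok} and Aly \cite{Aly}. Doksum and Sievers \cite{DS} obtained bands for it from weighted Kolmogorov--Smirnov statistics. Smoothed bootstrap bands for the related ROC curve appear in \cite{HHZ}. Representing a bootstrap sample through uniform variables is a device of Bickel and Freedman \cite{BF} and Shorack and Wellner \cite[Chapter 23]{SW}. It also occurs in the first step of the proof in \cite{POI}, where it prepares the strong approximation. The benefit of unconditional arguments for the bootstrap is stressed in \cite{BK}.

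Our inversion argument is of the kind used for sample quantiles since Bahadur \cite{Bah}. The treatment of smoothing by equicontinuity follows \cite{Yuk,vdV94}. Step-function approximation is a standard route to the consistency of kernel densities \cite{BR,DW}, and splitting off one normal coordinate is a standard way to treat Gaussian maxima. What is new here is the arrangement of these ideas into one short argument, together with the counterexample.

\subsection{Notation}

We write $G(S)$ for $G\circ S$, and $F^{-1}(t)=\inf\{x:F(x)\ge t\}$. An interval $[a,b]$ is fixed. The norm $\|\cdot\|$ is the supremum over $[a,b]$, and $\|\cdot\|_\infty$ is the supremum over the whole domain. Put
\[
 \sigma(t)=\sqrt{t(1-t)},\qquad \lambda=\sqrt{\frac{nm}{n+m}}\le\min\{\sqrt n,\sqrt m\}.
\]
The joint law of the data and the bootstrap samples is $\Pr$, and $\hat\Pr$ is the conditional law given the data. The symbols $\op$ and $\Op$ always refer to $\Pr$. \emph{For functions of $x$, they are uniform over $x\in[a,b]$.} Probability spaces are complete, so suprema of the jointly measurable functions below are measurable.

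The class $C^\beta(\R)$ consists of the bounded continuous $f$ with $\lfloor\beta\rfloor$ derivatives such that $|f^{(\lfloor\beta\rfloor)}(x)-f^{(\lfloor\beta\rfloor)}(y)|\le C|x-y|^{\beta-\lfloor\beta\rfloor}$. These derivatives are all bounded, because the Taylor polynomials of $f$ are uniformly bounded within distance one of their centers.

\subsection{Paper Organization}

Sections~\ref{sec:setting} and~\ref{sec:method} recall the problem and the procedure of \cite{POI}. Section~\ref{sec:theory} states the results and outlines the argument, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:tools} states the two quoted tools. Appendices~\ref{app:main} and~\ref{app:add} contain all proofs.

\section{Problem Setting}\label{sec:setting}

\subsection{Optimal Transport Problem with Samples}

The data are independent random variables $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$. Limits are taken as $n,m\to\infty$ with $n/(n+m)\to\kappa\in(0,1)$. The target is the restriction of $T_0$ to $[a,b]$, which satisfies $F_Q(T_0)=F_P$.

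\subsection{Statistical Inference via Confidence Band}

Given $\alpha\in(0,1)$, one seeks intervals $\mathcal C^{(\alpha)}(x)$, computed from the data, such that
\begin{equation}\label{eq:cover}
 \Pr\bigl(T_0(x)\in\mathcal C^{(\alpha)}(x)\text{ for all }x\in[a,b]\bigr)\to1-\alpha.
\end{equation}

\section{Methodology}\label{sec:method}

The procedure in this section is that of \cite{POI}. We omit the indices $n,m$ from the estimators.

\subsection{Kernel Estimator for OT Map}

Take a kernel $K\ge0$ with $\int K=1$ and bandwidths $r_n>0$, and set
\[
 \hat f_P(x)=\frac1{nr_n}\sum_{i=1}^nK\Bigl(\frac{x-X_i}{r_n}\Bigr),\qquad
 \hat f_Q(y)=\frac1{mr_m}\sum_{j=1}^mK\Bigl(\frac{y-Y_j}{r_m}\Bigr).
\]
If $\hat F_P$ and $\hat F_Q$ are the distribution functions with these densities, the estimator is $\hat T=\hat F_Q^{-1}(\hat F_P)$.

\subsubsection{Assumption}

\begin{assumption}\label{as:1}
For some $\beta>0$, the measures $P,Q$ have densities $f_P,f_Q\in C^\beta(\R)$, and $r_n\asymp n^{-1/(2\beta+1)}$. For some integer $\ell>\beta+1/2$, we have $\int|u|^\ell|K(u)|\,du<\infty$ and $\int u^jK(u)\,du=0$ for $1\le j<\ell$.
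\end{assumption}

\begin{assumption}\label{as:2}
The density $f_Q$ is positive on the compact interval $[T_0(a),T_0(b)]$, and $K$ has finite total variation $\mathrm{TV}(K)$.
\end{assumption}

By continuity of $f_Q$, we can fix $c,\eta>0$ such that
\begin{equation}\label{eq:J}
 f_Q\ge c\quad\text{on }J=[T_0(a)-\eta,\,T_0(b)+\eta].
\end{equation}
Since $F_P=F_Q(T_0)$, it follows that $c\eta\le F_P\le1-c\eta$ on $[a,b]$.

\begin{remark}[Relation to the original assumptions]
In \cite{POI} the moment of order $\ell$ is also required to vanish, although the experiments there treat the Gaussian kernel as having order two. Assumption~\ref{as:1} covers both conventions. Kernels of higher order take negative values, and are covered by Remark~\ref{rem:signed}. The only case of \cite{POI} that we leave out is $\beta=0$; see Proposition~\ref{prop:zero}.
\end{remark}

\subsection{Construction of Confidence Band}

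The plug-in standard deviation is
\[
 \hat s=\sqrt{\frac{n+m}{n}+\frac{n+m}{m}}\;\frac{\sigma(\hat F_P)}{\hat f_Q(\hat T)}
 =\frac{\sqrt{n+m}}{\lambda}\,\frac{\sigma(\hat F_P)}{\hat f_Q(\hat T)}.
\]
Given the data, draw $X_1^*,\dots,X_n^*\sim\hat F_P$ and $Y_1^*,\dots,Y_m^*\sim\hat F_Q$ independently. Let $\hat F_P^*$ and $\hat F_Q^*$ be their unsmoothed empirical distribution functions, and let $\hat T^*=(\hat F_Q^*)^{-1}(\hat F_P^*)$. The two statistics of interest are
\[
 W=\sqrt{n+m}\,\biggl\|\frac{\hat T-T_0}{\hat s}\biggr\|,\qquad
 W^*=\sqrt{n+m}\,\biggl\|\frac{\hat T^*-\hat T}{\hat s}\biggr\|.
\]
They may be defined arbitrarily when a quantile is infinite or a denominator vanishes, since the proof shows that this has probability tending to zero. With $\hat q$ the $(1-\alpha)$-quantile of $W^*$ under $\hat\Pr$, the band is
\begin{equation}\label{eq:band}
 \mathcal C^{(\alpha)}(x)=\Bigl[\hat T(x)\pm\frac{\hat q\,\hat s(x)}{\sqrt{n+m}}\Bigr],\qquad x\in[a,b].
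\end{equation}

\section{Theoretical Result}\label{sec:theory}

\subsection{Validity of Confidence Band}

Let $\G_1,\G_2$ be independent Brownian bridges. Then $\G=\sqrt{1-\kappa}\,\G_1-\sqrt\kappa\,\G_2$ is a Brownian bridge, and
\[
 \Z=\frac{\kappa^{-1/2}\G_1(F_P)-(1-\kappa)^{-1/2}\G_2(F_P)}{\sqrt{\kappa^{-1}+(1-\kappa)^{-1}}\;\sigma(F_P)}=\frac{\G(F_P)}{\sigma(F_P)}
\]
is a continuous centered Gaussian process on $[a,b]$ with unit variance. Write $H(z)=\Pr(\|\Z\|\le z)$. The next two statements are Theorem 3 and Corollary 4 of \cite{POI}.

\begin{theorem}[Bootstrap consistency]\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2},
\begin{equation}\label{eq:lim}
 W\xrightarrow{d}\|\Z\|,
\end{equation}
and for every $x_0>0$,
\begin{equation}\label{eq:boot}
 \hat\Pr(W^*\le x_0)\to H(x_0)\quad\text{in probability}.
\end{equation}
\end{theorem}

\begin{corollary}[Validity of the band]\label{cor:band}
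Under the same assumptions, the band \eqref{eq:band} satisfies \eqref{eq:cover} for every $\alpha\in(0,1)$.
\end{corollary}

At $\beta=0$ the prescribed bandwidth has order $1/n$, which is too small to estimate the density in $\hat s$.

\begin{proposition}[Failure at $\beta=0$]\label{prop:zero}
Let $P=Q=N(0,1)$, $[a,b]=[-1,1]$ and $n=m$. Let $K$ be the standard normal density and $r_n=\theta/n$, so that the assumptions of \cite{POI} hold with $\beta=0$. For all sufficiently small $\theta>0$, \eqref{eq:lim} is false.
\end{proposition}

\subsection{Proof Outline of Theorem~\ref{thm:main}}

\subsubsection{Reduction to Uniform Samples}

Take independent uniform variables $U_i,V_j,U_i^*,V_j^*$ on $(0,1)$ and realize the four samples as
\begin{equation}\label{eq:coupling}
 X_i=F_P^{-1}(U_i),\quad Y_j=F_Q^{-1}(V_j),\quad X_i^*=\hat F_P^{-1}(U_i^*),\quad Y_j^*=\hat F_Q^{-1}(V_j^*).
\end{equation}
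This does not change their joint law. Let $A,B,A^*,B^*$ be the empirical distribution functions of $(U_i)_{i\le n}$, $(V_j)_{j\le m}$, $(U_i^*)_{i\le n}$, $(V_j^*)_{j\le m}$. The pair $(A^*,B^*)$ is independent of the data, and
\begin{equation}\label{eq:exact}
 \hat F_P^*=A^*(\hat F_P),\qquad \hat F_Q^*=B^*(\hat F_Q).
\end{equation}
The kernel estimators satisfy the analogous identities approximately.

\begin{lemma}[Smoothing]\label{lem:kernel}
Under Assumptions~\ref{as:1} and~\ref{as:2},
\begin{enumerate}
\item[(i)] $\|\hat F_P-A(F_P)\|_\infty=\op(n^{-1/2})$ and $\|\hat F_Q-B(F_Q)\|_\infty=\op(m^{-1/2})$;
\item[(ii)] $\sup_J|\hat f_Q-f_Q|=\op(1)$.
\end{enumerate}
\end{lemma}

\subsubsection{One Equation for Both Estimators}

By Lemma~\ref{lem:kernel}(i) and \eqref{eq:exact}, both $\hat T$ and $\hat T^*$ nearly solve an equation of the form $B(G(S))=A(F)$ in the unknown $S$. The next lemma solves it. It assumes no independence between $(A,B)$ and the other objects, and it applies equally to $(A^*,B^*)$.

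\begin{lemma}[Inversion]\label{lem:inv}
Let $f_Q$ be continuous and satisfy \eqref{eq:J}. Let $F,G,g$ be random functions on $\R$, with $G$ an indefinite integral of $g$, such that
\begin{equation}\label{eq:close}
 \|F-F_P\|_\infty+\|G-F_Q\|_\infty+\sup_J|g-f_Q|=\op(1).
\end{equation}
Let $S,T$ be random functions on $[a,b]$ such that $G(T)=F$ with probability tending to one, and
\begin{equation}\label{eq:match}
 B(G(S))=A(F)+\op(1/\lambda).
\end{equation}
Then $S=T_0+\op(1)$ and
\[
 \lambda f_Q(T_0)\,(S-T)=\lambda(A-B)(F_P)+\op(1).
\]
\end{lemma}

Studentizing cancels the factor $f_Q(T_0)$. Hence $W$ and $W^*$ are within $\op(1)$ of the weighted Kolmogorov--Smirnov statistics
\begin{equation}\label{eq:KS}
 M=\lambda\biggl\|\frac{(A-B)(F_P)}{\sigma(F_P)}\biggr\|,\qquad
 M^*=\lambda\biggl\|\frac{(A^*-B^*)(F_P)}{\sigma(F_P)}\biggr\|.
\end{equation}
These have the same law, and conditioning on the data does not affect $M^*$. To obtain \eqref{eq:boot} at every $x_0$, we need one more fact.

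\begin{lemma}\label{lem:cont}
The distribution function $H$ is continuous.
\end{lemma}

\section{Conclusion}\label{sec:conclusion}

The band of \cite{POI} is valid because its bootstrap simulates, up to a negligible error, an independent copy of a weighted Kolmogorov--Smirnov statistic. The kernel and the bandwidth enter only through Lemma~\ref{lem:kernel}, so any smoother with those two properties can be used in their place. Like the original proof, ours gives no rate for the coverage error.

\appendix

\section{Mathematical Tools}\label{app:tools}

\paragraph{Donsker's theorem \cite[Theorem 19.3]{vdV}.}
\emph{If $A$ is the empirical distribution function of $n$ independent uniform variables, then $\A(t)=\sqrt n\,(A(t)-t)$, $0\le t\le1$, converges in distribution to a Brownian bridge in the uniform norm.}

Let $\omega(\A,\delta)=\sup_{|s-t|\le\delta}|\A(s)-\A(t)|$. The bridge has continuous paths, so $\lim_{\delta\downarrow0}\limsup_n\Pr(\omega(\A,\delta)>\epsilon)=0$ for each $\epsilon>0$. Since $\omega$ is monotone in $\delta$,
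\begin{equation}\label{eq:equi}
 \|\A\|_\infty=\Op(1),\qquad \omega(\A,\delta_n)=\op(1)\quad\text{whenever }\delta_n=\op(1),
\end{equation}
however $\delta_n$ depends on $\A$. The same holds for the processes built from $B$, $A^*$ and $B^*$.

\paragraph{Chernoff's bound \cite[Corollary 2.3]{JLR}.}
\emph{If $N$ is binomial with mean $\mu$ and $0<\epsilon\le1$, then $\Pr(|N-\mu|\ge\epsilon\mu)\le2e^{-\epsilon^2\mu/3}$.}

\section{Full Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By Lemma~\ref{lem:kernel} and \eqref{eq:equi}, the triple $(\hat F_P,\hat F_Q,\hat f_Q)$ satisfies \eqref{eq:close}. In particular $\hat F_P$ and $\hat F_P^*=A^*(\hat F_P)$ both equal $F_P+\op(1)$. So with probability tending to one they map $[a,b]$ into $(0,1)$, and then
\begin{equation}\label{eq:defining}
 \hat F_Q(\hat T)=\hat F_P,\qquad |\hat F_Q^*(\hat T^*)-\hat F_P^*|\le1/m,
\end{equation}
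because $\hat F_Q$ is continuous and the $Y_j^*$ are almost surely distinct.

\medskip
\textbf{Step 1. Reduce $W$ and $W^*$ to $M$ and $M^*$.}
Substituting Lemma~\ref{lem:kernel}(i) into the first relation of \eqref{eq:defining} and \eqref{eq:exact} into the second gives
\[
 B(F_Q(\hat T))=A(F_P)+\op(1/\lambda),\qquad
 B^*(\hat F_Q(\hat T^*))=A^*(\hat F_P)+\op(1/\lambda).
\]
Apply Lemma~\ref{lem:inv} with $(F,G,T,S)=(F_P,F_Q,T_0,\hat T)$, and then with $(\hat F_P,\hat F_Q,\hat T,\hat T^*)$. We obtain $\hat T=T_0+\op(1)$ and
\begin{align}
 \lambda f_Q(T_0)(\hat T-T_0)&=\lambda(A-B)(F_P)+\op(1),\label{eq:lin}\\
 \lambda f_Q(T_0)(\hat T^*-\hat T)&=\lambda(A^*-B^*)(F_P)+\op(1).\notag
\end{align}
Both right-hand sides are $\Op(1)$. Lemma~\ref{lem:kernel}(ii) and the uniform continuity of $f_Q$ on $J$ give $\hat f_Q(\hat T)=f_Q(T_0)+\op(1)$. Since $f_Q(T_0)$ and $\sigma(F_P)$ are bounded away from zero,
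\[
 \frac{\sqrt{n+m}}{\hat s}=(1+\op(1))\,\frac{\lambda f_Q(T_0)}{\sigma(F_P)}.
\]
Therefore $W=M+\op(1)$ and $W^*=M^*+\op(1)$, with $M,M^*$ as in \eqref{eq:KS}.

\medskip
\textbf{Step 2. Pass to the limit.}
Donsker's theorem for the independent samples $(U_i)$ and $(V_j)$ gives $\lambda(A-B)\xrightarrow{d}\sqrt{1-\kappa}\,\G_1-\sqrt\kappa\,\G_2=\G$. Hence $M\xrightarrow{d}\|\Z\|$, which proves \eqref{eq:lim}.

Fix $\epsilon>0$ and put $\pi=\hat\Pr(|W^*-M^*|>\epsilon)$. Its expectation tends to zero by Step 1, so $\pi=\op(1)$ by Markov's inequality. As $M^*$ is independent of the data and distributed as $M$,
\[
 \Pr(M\le x_0-\epsilon)-\pi\;\le\;\hat\Pr(W^*\le x_0)\;\le\;\Pr(M\le x_0+\epsilon)+\pi.
\]
By Lemma~\ref{lem:cont}, the two bounds converge in probability to $H(x_0\mp\epsilon)$, and letting $\epsilon\downarrow0$ proves \eqref{eq:boot}.
\end{proof}

\section{Additional Results and Proofs}\label{app:add}

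\subsection{Proofs of the Lemmas and the Corollary}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
(i) It suffices to treat $P$. Write $r=r_n$. Since $\hat F_P(x)=\int A(F_P(x-ru))K(u)\,du$,
\begin{align*}
 \sqrt n\,\bigl[\hat F_P(x)-A(F_P(x))\bigr]
 ={}&\int\bigl[\A(F_P(x-ru))-\A(F_P(x))\bigr]K(u)\,du\\
 &+\sqrt n\int\bigl[F_P(x-ru)-F_P(x)\bigr]K(u)\,du.
\end{align*}
For all $x\in\R$, the first term is bounded in absolute value by
\[
 \omega\bigl(\A,\|f_P\|_\infty\sqrt r\bigr)\int|K|+2\|\A\|_\infty\int_{|u|>r^{-1/2}}|K|,
\]
which is $\op(1)$ by \eqref{eq:equi}. For the second term let $\gamma=\min\{\ell,\beta+1\}$, and expand $F_P(x-ru)$ about $x$ to degree $\lceil\gamma\rceil-1<\ell$. The nonconstant terms integrate to zero against $K$. The remainder is $O(|ru|^\gamma)$ uniformly in $x$, because $f_P\in C^\beta(\R)$. So the second term is $O(\sqrt n\,r^\gamma)=O(r^{\gamma-\beta-1/2})=o(1)$.

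(ii) Write $r=r_m$, and let $Q_m$ be the empirical measure of the $Y_j$. Partition $\R$ into $k=\lceil m/\log^2m\rceil$ intervals $I_i$ with $Q(I_i)=1/k$, and put $\Delta=\max_i|kQ_m(I_i)-1|$. For $0<\epsilon\le1$, Chernoff's bound gives $\Pr(\Delta\ge\epsilon)\le2ke^{-\epsilon^2m/(3k)}\to0$.

Fix $y$ and let $\psi(z)=r^{-1}K((y-z)/r)$, so that $\hat f_Q(y)=\int\psi\,dQ_m$. Let $\bar\psi$ equal the $Q$-average of $\psi$ on each $I_i$. The oscillations of $\psi$ on the $I_i$ sum to at most $\mathrm{TV}(K)/r$, and $\int|\bar\psi|\,dQ\le\int|\psi|\,dQ\le\|f_Q\|_\infty\int|K|$. Hence
\begin{align*}
 \Bigl|\hat f_Q(y)-\int\psi\,dQ\Bigr|
 &\le\int|\psi-\bar\psi|\,dQ_m+\Bigl|\int\bar\psi\,d(Q_m-Q)\Bigr|\\
 &\le\frac{(1+\Delta)\,\mathrm{TV}(K)}{kr}+\Delta\,\|f_Q\|_\infty\int|K|.
\end{align*}
This bound does not depend on $y$. It is $\op(1)$, since $\beta>0$ implies $kr\to\infty$. Finally, $\int\psi\,dQ=\int f_Q(y-ru)K(u)\,du\to f_Q(y)$ uniformly on $J$, by dominated convergence, as $f_Q$ is bounded and continuous.
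\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Put $v=G(S)$. The values of $F$ and $G$ lie within $\op(1)$ of $[0,1]$, where $A$ and $B$ are uniformly within $\op(1)$ of the identity. So \eqref{eq:match} gives $v=F+\op(1)=F_P+\op(1)$. In particular, $v$ and $F$ map $[a,b]$ into $[0,1]$ with probability tending to one. Rearranging \eqref{eq:match} and using \eqref{eq:equi} to replace both arguments by $F_P$, we get
\begin{equation}\label{eq:prob}
 v-F=[A(F)-F]-[B(v)-v]+\op(1/\lambda)=(A-B)(F_P)+\op(1/\lambda).
\end{equation}

Next, $G(S)$ and $G(T)$ both equal $F_P+\op(1)$. By \eqref{eq:close}, so do $F_Q(S)$ and $F_Q(T)$. By \eqref{eq:J},
\[
 |F_Q(y)-F_P(x)|=|F_Q(y)-F_Q(T_0(x))|\ge c\min\{\eta,|y-T_0(x)|\}
\]
for all $y\in\R$ and $x\in[a,b]$. Hence $S$ and $T$ both equal $T_0+\op(1)$, and they take values in $J$ with probability tending to one. On $J$, the function $f_Q$ is uniformly continuous and at least $c$, and $g$ is uniformly close to it. Thus
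\[
 v-F=G(S)-G(T)=\int_T^Sg=(1+\op(1))\,f_Q(T_0)\,(S-T).
\]
Comparing with \eqref{eq:prob} finishes the proof, because $\lambda(A-B)(F_P)=\Op(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Let $\xi=\Z(a)$ and
\[
 \rho(x)=\mathrm{Cov}(\Z(x),\xi)=\frac{F_P(a)(1-F_P(x))}{\sigma(F_P(a))\,\sigma(F_P(x))}.
\]
Then $\min_{[a,b]}\rho>0$, and $R=\Z-\rho\xi$ is independent of the standard normal variable $\xi$. Given $R$, both $\max_{[a,b]}\Z$ and $\min_{[a,b]}\Z$ are strictly increasing functions of $\xi$. So neither has an atom, and neither does $\|\Z\|=\max\{\max\Z,-\min\Z\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
Outside an event of vanishing probability, the band covers $T_0$ exactly when $W\le\hat q$. For $0<\epsilon<\min\{\alpha,1-\alpha\}$, Lemma~\ref{lem:cont} provides $x_\pm>0$ with $H(x_\pm)=1-\alpha\pm\epsilon$. By \eqref{eq:boot}, $x_-\le\hat q\le x_+$ with probability tending to one. By \eqref{eq:lim}, every limit point of $\Pr(W\le\hat q)$ then lies between $H(x_-)$ and $H(x_+)$. Let $\epsilon\downarrow0$.
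\end{proof}

\subsection{Scope of the Assumptions}

This subsection is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Let $\phi$ be the standard normal density. The proof of Lemma~\ref{lem:kernel}(i) remains valid for $\beta=0$, with $\gamma=1$. The first application of Lemma~\ref{lem:inv} in Step 1 did not use Lemma~\ref{lem:kernel}(ii). So \eqref{eq:lin} holds with $T_0(x)=x$, and $\hat T(x)=x+\op(1)$.

Let $Y^\circ=\op(1)$ be the observation $Y_j$ nearest to zero. Since $\hat T$ is continuous and strictly increasing, with probability tending to one there is a unique $x_n\in[-1,1]$ with $\hat T(x_n)=Y^\circ$, and $x_n=\op(1)$. The contribution of this single observation gives $\hat f_Q(\hat T(x_n))\ge\phi(0)/\theta\ge\phi(x_n)/\theta$. Using $\sigma\le1/2$, then \eqref{eq:lin} and \eqref{eq:equi}, we find
\[
 W\ge\frac2\theta\,\lambda\phi(x_n)\,|\hat T(x_n)-x_n|=\frac2\theta\,\bigl|\lambda(A-B)(1/2)\bigr|+\op(1).
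\]
The right-hand side converges in distribution to $|\xi|/\theta$, with $\xi$ standard normal. Fix $x_0$ with $H(x_0)=1/2$, which does not depend on $\theta$. Then $\limsup\Pr(W\le x_0)\le\Pr(|\xi|\le\theta x_0)<1/2$ for small $\theta$, contradicting \eqref{eq:lim}.
\end{proof}

\begin{remark}[Other bandwidths]
The proof of Theorem~\ref{thm:main} uses the bandwidth only through $\sqrt n\,r_n^\gamma\to0$ and $nr_n/\log^2n\to\infty$. So both conclusions hold for $\beta=0$, that is, for bounded continuous densities, if the bandwidth is changed to $r_n=n^{-3/4}$, for example.
\end{remark}

\begin{remark}[Signed kernels]\label{rem:signed}
If the integrable kernel $K$ changes sign, $\hat F_P$ and $\hat F_Q$ need not be monotone, and sampling from them has to be defined. Keep the formula $F^{-1}(t)=\inf\{x:F(x)\ge t\}$ and take \eqref{eq:coupling} as the definition. Theorem~\ref{thm:main} and Corollary~\ref{cor:band} then remain true.

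Indeed, the three lemmas do not use the sign of $K$. Neither does \eqref{eq:defining}, because $\hat F_Q$ is continuous with limits $0$ and $1$, so that $\hat F_Q(\hat F_Q^{-1}(t))=t$ on $(0,1)$. Only \eqref{eq:exact} changes. It becomes $\hat F_P^*=A^*(\bar F_P)$, where $\bar F_P(x)=\sup_{y\le x}\hat F_P(y)$. As $A(F_P)$ is nondecreasing, $\|\bar F_P-A(F_P)\|_\infty\le\|\hat F_P-A(F_P)\|_\infty$. Hence $\delta=\|\bar F_P-\hat F_P\|_\infty=\op(n^{-1/2})$. With $\A^*$ the process built from $A^*$,
\[
 \|\hat F_P^*-A^*(\hat F_P)\|_\infty\le\delta+n^{-1/2}\omega(\A^*,\delta)=\op(n^{-1/2}).
\]
The same argument applies to $Q$. So \eqref{eq:exact} holds up to $\op(1/\lambda)$ uniformly on $\R$, which is all that Appendix~\ref{app:main} requires.
\end{remark}

\end{document}
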